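# The Price of Degree Mismatch in Search Engine Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many queries are needed to estimate a sum or an average over the documents that a search engine returns on a pool of queries. Bar-Yossef and Gurevich gave estimators that tolerate a mismatch between predicted and true document degrees. We determine what this mismatch must cost.

Let $A$ be the amortized query cost (expected queries times relative variance) of importance sampling when true degrees are free. From the joint distribution of predicted and true degrees we define a number $G$ by a convex program. We give exactly unbiased estimators whose amortized cost, with high probability after a pilot run, is at most $(\sqrt A+\sqrt G)^2+\eta$ for any prescribed $\eta>0$. The pilot needs known bounds on the degrees and the relative weights. Averages also need a known bound on the target measure and sufficiently many iterations.

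For corpus size, this is the exact minimax constant. For every $A>0$ and every distribution of bounded degrees, no adaptive estimator, biased or not, does better on all engines with approximately these statistics. Here the result limit, the query budget and the pool size are taken large, in that order.

## 1 Introduction

**Background.** An outside observer can study a search engine only by submitting queries and fetching pages. The usual method draws random queries from a pool and examines their results. A document returned by $d$ queries is oversampled by a factor of $d$, so its contribution must be divided by this *degree*.

**Problem statement.** The pool has $m$ queries, each with at most $k$ results, and it covers $N$ documents. We want the sum or the average of a function over these documents. Following [1], we measure an estimator by its *amortized query cost*: its expected number of queries times its variance divided by the squared target. An unbiased estimator of amortized cost $C$ reaches relative standard error $\epsilon$ with about $C/\epsilon^2$ queries.

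**The degree mismatch problem.** The text of a document $x$ yields a list of $\ell(x)$ queries that should return it. Only $d(x)$ of them do, and further queries are needed to find out which. The ratio $\nu(x)=d(x)/\ell(x)$ is the *validity density*.

**State of the art.** The main result of Bar-Yossef and Gurevich [1, Proposition 7.2, Theorem 7.4, Propositions 8.3–8.4] consists of two estimators. SumEst is unbiased for sums, and AvgEst has bias $O(1/n)$ for averages after $n$ iterations. An iteration of either costs
$$|\mathcal P|/|\mathcal P_V|+\mathbb E[1/\nu(X)] \tag{1}$$
queries. Here $\mathcal P$ is the pool, $\mathcal P_V$ is the set of its queries with a valid result, and $X$ is the sampled document. Thus the cost of checking degrees multiplies the whole variance. The cheaper estimators of [1] skip the check and in general have a bias that does not vanish. We know of no earlier result that identifies the least possible cost.

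**Our contributions.** The answer depends on two quantities. One is the amortized cost $A$ of an ideal estimator that receives true degrees for free. The other is a function $G(\mu)$ of the *degree profile* $\mu$. For corpus size, $\mu$ is the distribution of $(\ell(x),d(x))$ for a uniform document. Sections 3 and 4 give the definitions.

**Theorem 1.1.** *Let predicted degrees be at most $L$, and let $\eta,\delta>0$.*

*(a) Every nonzero sum has an exactly unbiased estimator which, with probability $1-\delta$ over a pilot run, has amortized cost at most*
$$\big(\sqrt A+\sqrt{G(\mu)}\big)^2+\eta .$$
*The pilot's cost depends only on $\eta,\delta,k,L$ and a known bound $B$ on the relative weights; for corpus size, $B$ bounds $km/N$. The same holds for nonzero averages, given a known bound on the target measure and sufficiently many iterations.*

*(b) Fix any probability distribution $\mu$ and any $A>0$. Take $k$, then $n$, then a square $m$ sufficiently large. Consider the engines whose statistics are within $\eta$ of $(A,\mu)$. Every corpus size estimator that makes at most $n$ expected queries on each of them has, on one of them, relative mean squared error at least*
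$$\frac{(\sqrt A+\sqrt{G(\mu)})^2-\eta}{n}.$$
*For $A>1$ the same holds for averages of 0/1 functions.*

Part (b) allows bias, adaptivity, unlimited fetching and unlimited computation. It holds for each profile separately, not only for the worst one.

We also prove the following for sums.

- The mismatch costs an additive term. For nonnegative sums, $G\le 2\,\mathbb E_\mu[1/\nu-1]$ and $G\le(\mathbb E_\mu\sqrt\ell)^2$.
- Suppose $km/N\le\Lambda$ and the mean predicted degree is at most $\Delta$, with $\Lambda,\Delta\ge2$. For every $k$, the optimal cost of corpus size estimation is $\Theta(\Lambda+\Delta)$ in the regime of large budgets and larger pools. The upper bound needs no pilot. SumEst can cost $\Omega(k\Delta)$ on the same class.
- Probing until a first valid query is found, as in [1, 13], can be suboptimal by an unbounded factor.
- With a suitable grouping of documents, the cost that our estimator approaches is at most twice that of SumEst on every engine.

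## 2 Related work

Pool-based measurement began with Bharat and Broder [3] and was developed in [2, 6, 1]. Our ideal estimator is that of Broder et al. [6] with true degrees; its reading as a Rao-Blackwellization is from [1]. Zhang, Zhang and Das gave unbiased estimators with an order of magnitude lower reported cost [17], and later dispensed with the pool [18]. We make no engine-by-engine comparison with these methods. Our lower bound applies to all methods that use queries and fetches, and our upper bound accepts any known distribution on queries.

Corpus size is the size of a union of sets. Karp, Luby and Madras [13] estimate such a size by probing until a first hit, and our pilot-free bounds adapt their argument. Bringmann et al. [5] proved that algorithm optimal up to a constant factor in the worst case, in a model with sampling and membership oracles. Our model differs, since a query returns a whole list and a document reveals its candidate queries. Our bound also gives the exact constant for each profile. Chakrabarty, LaPorte and Seshadhri [7] count one side of a bipartite graph, but with exact degrees and uniform samples from both sides.

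Several tools are borrowed:

- Splitting effort between a cheap and an expensive phase goes back to Neyman [14].
- Minimizing variance times cost over randomized stopping rules appears in Rhee and Glynn [15].
- Path counting for unbiased sequential estimates is due to Girshick, Mosteller and Savage [12].
- Lemma 4.4 is a version of Elfving's theorem [10] in its multiresponse form [9, 16].
- Removing the bias of a ratio estimator without asymptotic loss is known in general; see Deligiannidis et al. [8]. What is new for averages here is the query cost.

Three technical proofs are deferred to the appendix.

## 3 Framework for search engine measurements

| Notation | Meaning |
|---|---|
| $m,\ N,\ k$ | Pool size, corpus size, result limit |
| $V(q)$ | Valid results of query $q$ |
| $\ell(x),\ d(x)$ | Predicted and valid degree of $x$ |
| $\rho,\ \kappa$ | Query distribution and the cost of one draw |
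| $A,\ \mu$ | Ideal amortized cost and degree profile |

### 3.1 Search engines

We use the model of [1], in which the engine is static. The content of a document $x$ determines a set of $\ell(x)\le L$ *predicted* queries in the pool. A pair $(q,x)$ is *valid*, or an *edge*, if $q$ is predicted for $x$ and returns $x$. One query and at most $k$ fetches determine $V(q)$. The corpus consists of the documents with $d(x)\ge1$ edges. As in [1], documents not covered by the pool are outside the target.

Given a measure $\pi\ge0$ and a function $f$, put
$$Z=\sum_x\pi(x),\qquad S=\sum_x\pi(x)f(x)\ne0,\qquad \bar f=S/Z .$$
We set $g=\pi f$ when estimating the sum $S$, and $g=\pi(f-\bar f)$ when estimating the average $\bar f$. Corpus size is the sum with $\pi=f=1$.

### 3.2 The ideal estimator

Queries are drawn from a known distribution $\rho$ that is positive wherever $V(q)\neq\emptyset$. Drawing $Q$ and obtaining $V(Q)$ costs a known number $\kappa$ of queries in expectation. Unless stated otherwise, including in Theorem 1.1, $\rho$ is uniform and $\kappa=1$. Define
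$$H=\sum_{x\in V(Q)}\frac{g(x)}{\rho(Q)\,d(x)},\qquad A=\frac{\kappa\operatorname{var}(H)}{S^2}.$$
Every document has $d(x)$ edges, so $\mathbb EH=\sum_xg(x)$.

### 3.3 Profiles and classes

The *degree profile* is
$$\mu(\ell,d)=\frac1{|S|}\sum_{x:\ \ell(x)=\ell,\ d(x)=d}|g(x)|.$$
For a nonnegative sum it is a probability distribution.

The estimator may group edges into a finite set $\mathcal C$ of *classes*. The class $c$ of $(q,x)$ must be computable from $V(q)$ and $x$, and it must determine $\ell(x)=\ell_c$. Its weight vector is
$$w_c(d)=\frac1{|S|}\sum_{(q,x)\in c:\ d(x)=d}|g(x)|,\qquad 1\le d\le \ell_c .$$
By default the class is just $\ell(x)$, and then $w_\ell(d)=d\,\mu(\ell,d)$.

## 4 Degree estimation

### 4.1 Plans

Let $(q,x)$ be an edge with $\ell=\ell(x)\ge2$. A *probe* submits one of the other predicted queries of $x$, and is a *hit* if $x$ is returned. We probe in uniformly random order without repetition. The answers then form a uniformly random arrangement of $d-1$ hits and $\ell-d$ misses.

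**Definition 4.1.** A *plan* for $\ell$ is a constant $h$ together with a randomized rule that reads $T\ge1$ answers and outputs a square-integrable value $R$. It must satisfy
$$h+\mathbb E[R\mid d]=1/d\qquad\text{for all }1\le d\le\ell .$$
Write $t(d)=\mathbb E[T\mid d]$ and $r(d)=\mathbb E[R^2\mid d]$. For a vector $w\ge0$, let
$$\gamma(w)=\inf_{\text{plans}}\sqrt{\langle w,t\rangle\langle w,r\rangle}.$$
For $\ell=1$ we take $h=1$, $T=R=0$ and $\gamma=0$. Put $F(w)=\sum_c\gamma(w_c)$. With the default classes, define
$$G(\mu)=F(w)^2 .$$

**Lemma 4.2.** *The function $\gamma$ is monotone, homogeneous of degree one, superadditive and continuous. In particular, $F(w)^2\le G(\mu)$ for every choice of classes.*

*Proof.* The first two properties are immediate. Superadditivity follows from $\sqrt{(a+a')(b+b')}\ge\sqrt{ab}+\sqrt{a'b'}$. As an infimum of continuous functions, $\gamma$ is upper semicontinuous. Every $w'\geq 0$ close enough to $w$ satisfies $w'\ge(1-\epsilon)w$, so $\gamma(w')\ge(1-\epsilon)\gamma(w)$. This is lower semicontinuity. Finally, $\sum_{c:\ell_c=\ell}w_c=w_\ell$. ∎

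**Proposition 4.3.** *For $w>0$, the value $\gamma(w)^2$ and plans approaching it are given by a second-order cone program with $O(\ell^2)$ variables.*

For the proof, see Appendix A.

### 4.2 Duality

The next lemma will supply the hard instances. It finds a change in the distribution of $d$ that moves $\mathbb E[1/d]$ substantially but is slow to detect by probing.

**Lemma 4.4.** *Let $w>0$ and $\epsilon>0$, and draw $d$ proportionally to $w$. There is a function $\phi$ on $\{1,\dots,\ell\}$ with*
$$\langle w,\phi\rangle=0,\qquad \sum_d w(d)\phi(d)/d\ge\gamma(w)-\epsilon,$$
*such that every deterministic stopping rule $\tau$ satisfies*
$$\mathbb E[\bar\phi_\tau^{\,2}]\le\mathbb E\tau .$$
*Here $\bar\phi_\tau$ is the conditional expectation of $\phi(d)$ given the first $\tau$ answers.*

*Proof.* By homogeneity, assume that $w$ sums to one. If $\gamma(w)=0$, take $\phi=0$. Otherwise fix $0<\gamma'<\gamma(w)$ with $\gamma'\geq\gamma(w)-\epsilon$.

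There are finitely many deterministic rules $\tau\ge1$. For each, let $K_\tau$ be the set of functions $d\mapsto\mathbb E[R\mid d]$, where $R$ depends on the answers read by $\tau$ and $\mathbb ER^2\cdot\mathbb E\tau\le1$. Each $K_\tau$ is compact and convex. Let $K$ be the sum of their convex hull and the line of constant functions. It is closed and convex.

We claim that $d\mapsto1/(\gamma'd)$ lies outside $K$. Otherwise
$$1/d=h+\gamma'\sum_\tau\alpha_\tau\,\mathbb E[R_\tau\mid d]$$
for convex weights $\alpha_\tau$ and admissible $R_\tau$. Put $W=\sum_\tau\alpha_\tau/\mathbb E\tau$. Choose $\tau$ with probability $\alpha_\tau/(W\,\mathbb E\tau)$ and output $\gamma'W(\mathbb E\tau)R_\tau$. This is a plan with $\mathbb ET=1/W$ and $\mathbb ER^2\le\gamma'^2W$, contradicting $\gamma'<\gamma(w)$.

Strict separation in $L^2(w)$ gives $\phi\ne0$ with
$$\frac{\mathbb E[\phi(d)/d]}{\gamma'}>\sup_{y\in K}\mathbb E[\phi y].$$
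The supremum is finite, so $\mathbb E\phi=0$. By Cauchy–Schwarz, the supremum equals $\max_\tau(\mathbb E\bar\phi_\tau^{\,2}/\mathbb E\tau)^{1/2}$. This is positive, because reading all answers reveals $d$. Scale $\phi$ so that it equals one. The rule $\tau=0$ satisfies the required inequality because $\mathbb E\phi=0$. ∎

### 4.3 Explicit bounds

The *first-hit plan* stops at the first hit, or when no probes remain. Let $J$ be the number of misses it sees. A given miss precedes all hits with probability $1/d$, and two given misses do so with probability $2/(d(d+1))$. Hence
$$\mathbb EJ=\frac{\ell-d}{d},\qquad \mathbb EJ^2=\frac{(\ell-d)(2\ell-d-1)}{d(d+1)} .$$
So $(J+1)/\ell$ has mean $1/d$ and variance
$$\frac{(1-\nu)(d-1)}{d^2(d+1)}\le\frac{1-\nu}{d^2},\qquad \nu=d/\ell . \tag{2}$$
Any offset $h$ may be used, with $R=(J+1)/\ell-h$. For $h=1/\ell$, using also $J\le\ell$, we get
$$t(d)\le \ell/d,\qquad r(d)\le\min\{1/d,\ 2(1-\nu)/d^2\}. \tag{3}$$

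**Proposition 4.5.** *If $\mu$ is a probability distribution, then $G(\mu)\le(\mathbb E_\mu\sqrt\ell)^2$ and $G(\mu)\le2\,\mathbb E_\mu[1/\nu-1]$.*

*Proof.* Put $\mu_\ell=\sum_d\mu(\ell,d)$. By (3),
$$\langle w_\ell,t\rangle\le\ell\mu_\ell,\qquad \langle w_\ell,r\rangle\le\mu_\ell,\qquad \ell\langle w_\ell,r\rangle\le2\sum_d\mu(\ell,d)(1/\nu-1). \tag{4}$$
The first two inequalities give the first claim. The first and third give the second claim by Cauchy–Schwarz. ∎

In the next two examples, all documents have the same predicted degree $\ell\ge2$.

**Example 4.6 (an expensive profile).** Let $\mu(\ell,1)=2/3$ and $\mu(\ell,2)=1/3$. Then $G\ge(\ell-1)/18$.

To see this, run any plan on $d=1$ and on $d=2$ with the same internal randomness. The outputs agree unless the single hit is found, which has probability $t(1)/(\ell-1)$. Their means differ by $1/2$. By Cauchy–Schwarz,
$$\frac14\le\frac{t(1)}{\ell-1}\cdot2\,(r(1)+r(2)).$$
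The claim follows because $w(1)=w(2)=2/3$.

**Example 4.7 (first-hit is not optimal).** Let $\mu(\ell,1)=\ell/(\ell+1)$ and $\mu(\ell,\ell)=1/(\ell+1)$, so that $w(1)=w(\ell)=\ell/(\ell+1)$. The first-hit plan has $t(1)=\ell-1$ and, for every offset, $r(1)+r(\ell)\ge(1-1/\ell)^2/2$. Its product $\langle w,t\rangle\langle w,r\rangle$ is therefore $\Omega(\ell)$.

Instead take $h=(1+1/\ell)/2$ and probe once. Output $(1-1/\ell)/2$ on a miss and its negative on a hit. This has no bias for $d\in\{1,\ell\}$. With probability $\epsilon$, also finish all probes and subtract $1/\epsilon$ times the bias at the revealed $d$. This makes the rule a plan. Letting $\epsilon\to0$ gives $G\le((\ell-1)/(\ell+1))^2<1$.

## 5 Estimator for sums

### 5.1 The estimator

A *design* assigns to each class a plan and, if $\ell_c\ge2$, a rate $\beta_c>0$. The estimator uses every valid result, but runs a plan only a random number of times, often zero.

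**Function 1** `estimateOnce`$(g)$

1. Draw $Q\sim\rho$, compute $V(Q)$, and set $Y:=0$.
2. For each $x\in V(Q)$, with $c$ the class of $(Q,x)$ and $u:=g(x)/\rho(Q)$:
   - Add $uh_c$ to $Y$.
   - If $\ell_c\ge2$, run the plan of $c$ independently a Poisson$(\beta_c|u|)$ number of times. For each output $R$, add $\operatorname{sign}(u)R/\beta_c$ to $Y$.
3. Return $Y$.

The full estimator is the mean of $n$ independent calls. Probes need no fetches. Like the Rao-Blackwellized estimators of [1], and unlike SumEst, a call evaluates $f$ on all of $V(Q)$.

### 5.2 Analysis

Write $b_c=|S|\beta_c$. The sums over $c$ below omit classes with $\ell_c=1$.

**Theorem 5.1.** *For every $g$ and every design, $\mathbb EY=\sum_xg(x)$, and*
$$\mathbb E(\text{queries})=\kappa+\sum_cb_c\langle w_c,t_c\rangle,\qquad \frac{\operatorname{var}(Y)}{S^2}=\frac A\kappa+\sum_c\frac{\langle w_c,r_c\rangle}{b_c}. \tag{5}$$
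*The infimum over designs of the product of these two quantities is $(\sqrt A+F(w))^2$.*

*Proof.* Given $Q$, the contributions of different documents are independent. By the formulas for a compound Poisson sum, the contribution of $x$ has mean $u(h_c+\mathbb E[R\mid d])=u/d$ and variance $|u|r_c(d)/\beta_c$. It uses $\beta_c|u|t_c(d)$ probes in expectation. Hence $\mathbb E[Y\mid Q]=H$. Averaging over $Q$ cancels the factor $1/\rho(Q)$ and sums over all edges. The law of total variance gives (5).

By Cauchy–Schwarz, the product is at least
$$\Big(\sqrt A+\sum_c\sqrt{\langle w_c,t_c\rangle\langle w_c,r_c\rangle}\Big)^2.$$
Equality holds for
$$b_c=\kappa\sqrt{\frac{\langle w_c,r_c\rangle}{A\,\langle w_c,t_c\rangle}}, \tag{6}$$
or in the limit if one of these quantities vanishes. Now take the infimum over plans. ∎

Two useful designs need little or no tuning.

**Corollary 5.2.** *Use the first-hit plan with $h=1/\ell$.*

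*(a) For corpus size, the rate $\beta=1/(km)$ gives amortized cost at most $2(km/N+\mathbb E_\mu\ell)$.*

*(b) For a nonnegative sum and any guess $S'\in[S/2,2S]$, the rates $\beta_\ell=1/(\ell S')$ give amortized cost at most $3A+6\,\mathbb E_\mu[1/\nu-1]$.*

*Proof.* (a) Since $0\le H\le km$, we have $A\le km/N$. By (4), the two quantities in (5) are at most $1+N\,\mathbb E_\mu\ell/(km)$ and $2km/N$.

(b) With $\alpha=S/S'$, they are at most $1+\alpha$ and $A+(2/\alpha)\mathbb E_\mu[1/\nu-1]$. ∎

### 5.3 Choosing the design

Let $B\ge1$ be a known number such that, for every $q$,
$$\sum_{x\in V(q)}\pi(x)|f(x)|\le B|S|\rho(q).$$
For averages, we also require $\sum_{x\in V(q)}\pi(x)\le BZ\rho(q)$.

The pilot draws $n_0$ queries and finds the true degrees of their results, using at most $kL$ probes per draw. It is a preprocessing step, and its cost does not depend on the accuracy sought afterwards. An unlucky pilot can raise the cost of the estimator but cannot bias it.

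**Theorem 5.3.** *Let $0<\epsilon,\delta<1/2$. A pilot with $n_0=O(\kappa^2B^6\epsilon^{-2}\log(L|\mathcal C|/\delta))$ finds, with probability $1-\delta$, a design for which the product of the quantities in (5) is at most*
$$\frac{1+\epsilon}{1-\epsilon}\Big(\sqrt{A+2\epsilon}+F(w+2\epsilon\mathbf 1)+\epsilon|\mathcal C|\Big)^2 .$$
*For some $\epsilon$ depending only on $\eta,B,\kappa,L,|\mathcal C|$, this is at most $(\sqrt A+F(w))^2+\eta$.*

For the proof, see Appendix B. Theorems 5.1 and 5.3 prove Theorem 1.1(a) for sums.

### 5.4 Comparison with SumEst

We grant SumEst the exact value of $|\mathcal P_V|$ and charge it the cost (1).

**Proposition 5.4.** *Let $\rho$ be uniform on $\mathcal P_V$, so that $\kappa=m/|\mathcal P_V|$. Let the class of $(q,x)$ be $(\ell(x),|V(q)|,g(x))$. Then $(\sqrt A+F(w))^2$ is at most twice the amortized cost of SumEst.*

*Proof.* SumEst picks an edge with probability $p_c=1/(|\mathcal P_V||V(q)|)$. It outputs $g(x)/p_c$ times a geometric estimate of $1/d$, whose variance is $(1-\nu)/d^2$. Let $v_0$ be its relative variance, and put $\kappa_1=\mathbb E[1/\nu(X)]$. Its conditional mean given $Q$ is $H$, so $A\le\kappa v_0$.

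In class $c$, use the first-hit plan with offset equal to the mean of $1/d$ over the edges of $c$. Since $g=g_c$ is constant on the class,
$$\langle w_c,t_c\rangle\langle w_c,r_c\rangle=\Big(\sum_{e\in c}p_c\,t_c(d_e)\Big)\Big(\sum_{e\in c}p_c\,\frac{g_c^2}{p_c^2S^2}\,r_c(d_e)\Big).$$
Summed over $c$, the first factors total at most $\kappa_1$. By (2), the second factors total at most the expected relative variance of SumEst given the class, which is at most $v_0$. Cauchy–Schwarz gives $F(w)^2\le\kappa_1v_0$. Hence $(\sqrt A+F(w))^2\le2(\kappa+\kappa_1)v_0$. ∎

**Example 5.5.** Let $k,\Delta\ge2$, and let every document have $d=1$. Half of the queries return $k$ documents with $\ell=1$. The others return one document with $\ell=k(\Delta-1)$. Then $km/N<2$, and the mean predicted degree is below $\Delta$.

For corpus size, $A=((k-1)/(k+1))^2\in[1/9,1)$. An iteration of SumEst costs at least $k(\Delta-1)/2$, so its amortized cost is at least $k(\Delta-1)/18$. Corollary 5.2(a) gives at most $2(2+\Delta)$. The first-hit plan with $h=1$ shows that $G=0$, so a tuned design has amortized cost below $1$.

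## 6 Estimator for averages

We assume a known bound on $\pi$, and rescale so that $\pi\le1$.

### 6.1 Exact samples

A *trial* picks a uniform query $q$ from the pool and a uniform index $i\le k$. If $V(q)$ has an $i$-th element $x$, the trial continues with probability $\pi(x)$. It then runs the first-hit plan and accepts $x$ with probability $(J+1)/\ell(x)$.

A trial accepts a given $x$ with probability
$$\frac{d(x)\pi(x)}{km}\cdot\frac1{d(x)}=\frac{\pi(x)}{km}.$$
Repeating trials until one accepts therefore gives an exact sample from $\pi/Z$. The number of trials is geometric with mean $km/Z$ and is independent of the sample. By (3) and Wald's identity, a sample costs at most $\kappa_2=(km+\sum_x\pi(x)\ell(x))/Z$ expected queries.

**Function 2** `estimateAverage`$(n)$

1. Draw $j:=\lceil n^{2/3}\rceil$ exact samples. Let $\hat f$ be the mean of $f$ on them.
2. Let $\hat I$ be the total number of trials divided by $jkm$.
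3. Let $\bar Y$ be the mean of $n$ calls to `estimateOnce`$(\pi(f-\hat f))$.
4. Return $\hat f+\hat I\,\bar Y$.

### 6.2 Analysis

Let $\sigma^2$ be the variance of $f$ under $\pi/Z$.

**Theorem 6.1.** *For every design and every $n$, Function 2 is unbiased for $\bar f$. Its amortized cost is at most the product of the quantities in (5) for $g=\pi(f-\bar f)$, plus $O(n^{-1/3})$. The implied constant depends only on the plans, the $b_c$, and $B,\kappa,\kappa_2,\sigma/|\bar f|$.*

*Proof.* The variable $\hat I$ is independent of $(\hat f,\bar Y)$. It has mean $1/Z$ and variance at most $1/(jZ^2)$. Also $\mathbb E[\bar Y\mid\hat f]=Z(\bar f-\hat f)$. So the output has conditional mean $\bar f$ given $\hat f$.

Let $C_y$ and $v_y$ be the two quantities in (5) for $g=\pi(f-y)$, and put $\epsilon_y=|y/\bar f-1|$. Replacing $\bar f$ by $y$ changes $w$ by at most $B\epsilon_y$ in total. It changes $H$ by at most $B|S|\epsilon_y$ pointwise. Therefore
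$$C_y\le C_{\bar f}+O(\epsilon_y),\qquad v_y\le v_{\bar f}+O(\epsilon_y+\epsilon_y^2).$$
We have $\mathbb E\epsilon_{\hat f}^2=\sigma^2/(j\bar f^2)$. The expected cost is thus at most
$$j\kappa_2+n\,\mathbb EC_{\hat f}\le n\big(C_{\bar f}+O(n^{-1/3})\big).$$
Conditioning on $\hat f$, the relative variance is at most
$$\Big(1+\frac1j\Big)\frac{\mathbb Ev_{\hat f}}n+\frac{\sigma^2}{j^2\bar f^2}\le\frac{v_{\bar f}+O(n^{-1/3})}{n}.$$
Multiplying the two bounds proves the theorem. ∎

With Theorem 5.3, this completes the proof of Theorem 1.1(a).

## 7 Lower bound

Fix a probability distribution $\mu$ on $\{(\ell,d):1\le d\le\ell\le L\}$, an integer $k\ge1$, and $p\in(0,1)$. Put
$$\bar d=\mathbb E_\mu d,\qquad v=\bar d\;\mathbb E_\mu[1/d]-1 .$$
Let $A_0=1/p-1$ for corpus size. Let $A_0=1/p$ for the average of a 0/1 function of the page, with $\pi=1$.

Let $\mathcal E_\eta$ be the class of instances with result limit $k$ and predicted degrees at most $L$ that satisfy the following conditions:

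- the profile is within $\eta$ of $\mu$ in each entry;
- $A$ is within $\eta$ of $A_0+v/(pk)$;
- $km/N$ is within $\eta$ of $\bar d/p$.

**Theorem 7.1.** *For every $\eta>0$, all sufficiently large $n$, and all $M$ sufficiently large given $n$, the following holds. Suppose an estimator makes at most $n$ expected queries on every instance of $\mathcal E_\eta$ with $m=M^2$. Then on one of these instances its relative mean squared error is at least*
$$\frac{(\sqrt{A_0}+\sqrt{G(\mu)})^2-\eta}n .$$

The proof hides one parameter $\theta$ in two places: the fraction of nonempty queries and the distribution of degrees. A query can inform about one or the other, but not both. This is why the square roots add.

By continuity of $G$, we may assume that $\mu$ has full support. Sections 7.1–7.3 treat corpus size.

### 7.1 The hard instances

Fix $\epsilon>0$. Let $\phi_\ell$ be given by Lemma 4.4 for $w_\ell(d)=d\mu(\ell,d)$. For $\theta$ in a small interval $[-\theta_0,\theta_0]$, define
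$$p_\theta=p+\theta\sqrt{p(1-p)},\qquad e_\theta(\ell,d)=\frac{d\,\mu(\ell,d)}{\bar d}\big(1+\theta\phi_\ell(d)\big).$$
Then $e_\theta$ is a probability distribution whose marginal on $\ell$ does not depend on $\theta$.

We build a random engine using a configuration model [4]. Its only queries are the $m=M^2$ pool queries, split into $M$ clusters of size $M$. A uniformly random set of $\lfloor p_\theta M\rfloor$ clusters is *live*. Queries in the other clusters return nothing. Each live cluster is filled independently as follows.

1. Give each query $k$ slots.
2. For each $(\ell,d)$, create $\lfloor kMe_\theta(\ell,d)/d\rfloor$ documents. Each has $d$ *valid stubs* and $\ell-d$ *idle stubs*.
3. Send the valid stubs to slots by a uniformly random injection. Send each idle stub to an independent uniform query of the cluster.

A document predicts the queries reached by its stubs, and is returned by those reached by its valid stubs. Documents receive distinct, uniformly random tags from $\{1,\dots,km\}$, and results are sorted by tag. A page and its URL both consist of the predicted set and the tag. Every such page exists on the web, so fetching reveals nothing more.

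Write $\psi(\theta)=p_\theta k\,\mathbb E_{e_\theta}[1/d]$. Then $N/m=\psi(\theta)+O(1/M)$ and $\psi(0)=pk/\bar d$. By Lemma 4.4,
$$\frac{\psi'(0)}{\psi(0)}=\sqrt{A_0}+\sum_{\ell,d}\frac{w_\ell(d)\phi_\ell(d)}d\ \ge\ \sqrt{A_0}+\sqrt{G(\mu)}-L\epsilon . \tag{7}$$

**Lemma 7.2.** *For small enough $\theta_0$, the engine belongs to $\mathcal E_\eta$ with probability $1-o(1)$ as $M\to\infty$, uniformly in $\theta$.*

*Proof.* A document has two stubs on one query with probability $O(1/M)$. So, with probability $1-o(1)$, all but a vanishing fraction of documents have their intended degrees. This gives the conditions on the profile and on $km/N$.

For a fixed query in a live cluster, the degrees of its results are within $O(1/M)$ in total variation of $k$ independent draws $d_1,\dots,d_k$ from $e_\theta$. Live clusters are independent and $H/m\le k$. Hence the mean of $H^2/m^2$ over the pool converges in probability to $p_\theta\,\mathbb E(\sum_i1/d_i)^2$. Under $e_0$, the relative variance of $1/d$ is $v$. Therefore $A=(1+v/k)/p-1+O(\theta_0)+o(1)$. ∎

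### 7.2 A simpler experiment

Consider independent sources of two kinds.

- A *coin* is Bernoulli$(p_\theta)$.
- An *urn* has a type $(\ell,d)\sim e_\theta$ and holds a uniformly random arrangement of $d-1$ hits and $\ell-d$ misses. Its value $\ell$ is public.

A *read* reveals a fresh coin or the next answer in an urn of the reader's choice.

**Lemma 7.3.** *Fix $n$. There is a simulator, not depending on $\theta$, that answers any $n^3$ adaptive queries with at most one read per query. Its transcript is within $O(1/M)$ in total variation of that of the random engine, uniformly in $\theta$.*

For the proof, see Appendix C.

**Lemma 7.4.** *For any strategy making a bounded number of reads, the Fisher information of its transcript satisfies*
$$I(\theta)\le(1+O(\theta_0))\,\mathbb E_\theta(\text{number of reads}).$$
*The implied constant depends only on $p$ and the functions $\phi_\ell$.*

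*Proof.* Condition on the strategy's own randomness and on the public values $\ell$, whose laws do not depend on $\theta$. The likelihood is the product, over the sources, of the probability of the prefix read from each. So the score is a sum $\sum_i\xi_i$ with one term per source. Each read changes only one term, by an increment of conditional mean zero. The terms are therefore uncorrelated, and $I(\theta)=\sum_i\mathbb E_\theta\xi_i^2$.

A coin contributes $p(1-p)/(p_\theta(1-p_\theta))=1+O(\theta_0)$ times the probability that it is read.

For an urn, condition also on the contents of all other sources. The number of reads from this urn is then a deterministic stopping rule $\tau$. The probability of the observed prefix is its probability at $\theta=0$ times $1+\theta\bar\phi_\tau$. Lemma 4.4 gives
$$\mathbb E_\theta\xi_i^2=\mathbb E_0\frac{\bar\phi_\tau^{\,2}}{1+\theta\bar\phi_\tau}\le\frac{\mathbb E_0\tau}{1-\theta_0\|\phi\|_\infty}\le\frac{\mathbb E_\theta\tau}{(1-\theta_0\|\phi\|_\infty)^2}.$$
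Summing over the sources proves the lemma. ∎

### 7.3 Proof of Theorem 7.1 for corpus size

We use the van Trees inequality [11] in the following form. Let $\lambda$ be a continuously differentiable density on $[-\theta_0,\theta_0]$ that vanishes at the endpoints and has $I_\lambda=\int\lambda'^2/\lambda<\infty$. If the likelihood and $\psi$ are smooth in $\theta$, every estimator $\hat\psi$ satisfies
$$\int\mathbb E_\theta(\hat\psi-\psi(\theta))^2\lambda(\theta)\,d\theta\ \ge\ \frac{(\int\psi'\lambda)^2}{\int I\lambda+I_\lambda}.$$
Our likelihoods are polynomials in $\theta$, so the inequality applies.

Put $C=(\sqrt{A_0}+\sqrt{G(\mu)})^2-\eta$, which we may assume is positive. Suppose an estimator has relative mean squared error at most $C/n$ on all the instances in the theorem.

Abort it if it attempts more than $n^3$ queries. Divide its output by $m$ and clip to $[0,k]$. On $\mathcal E_\eta$, the abort has probability at most $n^{-2}$, and clipping does not increase the error. Now run it against the simulator. By Lemmas 7.2 and 7.3, uniformly in $\theta$ as $M\to\infty$,
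$$\mathbb E_\theta(\text{reads})\le n+o(1),\qquad \mathbb E_\theta(\hat\psi-\psi(\theta))^2\le\frac{C\psi(\theta)^2}n+\frac{k^2}{n^2}+o(1).$$
For small $\theta_0$, the derivative $\psi'$ is positive on the interval. Lemma 7.4 and the van Trees inequality give
$$C\max_\theta\psi^2+\frac{k^2}n+o(1)\ \ge\ \frac{n\,\min_\theta\psi'^2}{(1+O(\theta_0))(n+o(1))+I_\lambda}.$$
Choose $\epsilon$ small, then $\theta_0$ small, then $n$ large, then $M$ large. By (7), the last inequality forces $C\ge(\sqrt{A_0}+\sqrt{G(\mu)})^2-\eta/2$. This is a contradiction. ∎

### 7.4 Proof of Theorem 7.1 for averages

Use live clusters of two colors, $+$ and $-$, in fractions $p_\pm(\theta)=\frac p2(1\pm\theta/\sqrt p)$. Fill them using $e_\theta$ and $e_{-\theta}$, respectively. Each page shows its color, and $f$ is the indicator of $+$.

Since $\bar f=1/2+O(\theta_0)+o(1)$, every document has $|g|/S=(1+O(\theta_0)+o(1))/N$. Here $\mathbb EH=0$, so the computation in Lemma 7.2 gives $A=(1+v/k)/p+O(\theta_0)+o(1)$. The other two conditions hold as before.

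The simulator now uses a three-valued coin and one supply of urns per color. The coin has Fisher information $1+O(\theta_0)$. Lemmas 7.3 and 7.4 therefore hold with the same proofs.

Let $\chi(\theta)=p_+(\theta)\,\mathbb E_{e_\theta}[1/d]$. Up to $O(1/M)$, the target is
$$\psi(\theta)=\frac{\chi(\theta)}{\chi(\theta)+\chi(-\theta)}.$$
Its logarithmic derivative at zero is $\chi'(0)/\chi(0)=1/\sqrt p+\sum_{\ell,d}w_\ell(d)\phi_\ell(d)/d$. So (7) holds with $A_0=1/p$, and Section 7.3 applies unchanged. ∎

### 7.5 Consequences

*Proof of Theorem 1.1(b).* Take $p=(1+v/k)/(1+A)$ for corpus size and $p=(1+v/k)/A$ for averages. For large $k$ we have $p<1$ and $A_0+v/(pk)=A$. Moreover $A_0\to A$ as $k\to\infty$. Apply Theorem 7.1 with $\eta/2$. ∎

**Corollary 7.5.** *Fix $k\ge1$, $\Lambda\ge2$ and an integer $\Delta\ge2$. Consider engines with $km/N\le\Lambda$ and mean predicted degree at most $\Delta$. Corpus size has an unbiased estimator of amortized cost at most $2(\Lambda+\Delta)$ on this class. For large $n$ and large enough square $m$, every estimator with at most $n$ expected queries has worst-case relative mean squared error at least $(\Lambda+\Delta)/(36n)$.*

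*Proof.* The upper bound is Corollary 5.2(a). For the lower bound, apply Theorem 7.1 to Example 4.6 with $\ell=L=\Delta$ and $p=3/(2\Lambda)$. Then $\bar d/p=8\Lambda/9$, $A_0\ge\Lambda/6$ and $G\ge\Delta/36$. Take $\eta$ small. ∎

## 8 Conclusions

Degree mismatch raises the amortized cost of measuring a corpus from $A$ to at most $(\sqrt A+\sqrt G)^2$. For corpus size and large result limits, no better guarantee in terms of $A$ and the degree profile is possible.

The result has limits. For a fixed $k$, our two bounds use values of $A$ that differ by $v/(pk)$. The lower bound concerns pools much larger than the query budget, and a particular engine may have further structure that can be exploited. Finally, the dependence of the pilot size on $\eta$ comes from compactness. An explicit rate remains open.

## References

[1] Z. Bar-Yossef and M. Gurevich. Efficient search engine measurements. CCIT Report 743, Technion, 2009.

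[2] Z. Bar-Yossef and M. Gurevich. Random sampling from a search engine's index. *J. ACM*, 55(5), 2008.

[3] K. Bharat and A. Broder. A technique for measuring the relative size and overlap of public Web search engines. In *Proc. 7th WWW*, 1998.

[4] B. Bollobás. A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. *European J. Combin.*, 1, 1980.

[5] K. Bringmann, K. G. Larsen, A. Nusser, E. Rotenberg, and Y. Wang. Approximating Klee's measure problem and a lower bound for union volume estimation. arXiv:2410.00996, 2024.

[6] A. Broder et al. Estimating corpus size via queries. In *Proc. 15th CIKM*, 2006.

[7] D. Chakrabarty, C. LaPorte, and C. Seshadhri. Sublinear algorithms for estimating the number of hyperedges in arbitrary hypergraphs. arXiv:2608.20559, 2026.

[8] G. Deligiannidis, P. E. Jacob, E. M. Khribch, and G. Wang. On importance sampling and independent Metropolis-Hastings with an unbounded weight function. arXiv:2411.09514, 2024.

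[9] H. Dette and T. Holland-Letz. A geometric characterization of c-optimal designs for heteroscedastic regression. *Ann. Statist.*, 37, 2009.

[10] G. Elfving. Optimum allocation in linear regression theory. *Ann. Math. Statist.*, 23, 1952.

[11] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

[12] M. A. Girshick, F. Mosteller, and L. J. Savage. Unbiased estimates for certain binomial sampling problems with applications. *Ann. Math. Statist.*, 17, 1946.

[13] R. M. Karp, M. Luby, and N. Madras. Monte-Carlo approximation algorithms for enumeration problems. *J. Algorithms*, 10, 1989.

[14] J. Neyman. Contribution to the theory of sampling human populations. *J. Amer. Statist. Assoc.*, 33, 1938.

[15] C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 63, 2015.

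[16] G. Sagnol. Computing optimal designs of multiresponse experiments reduces to second-order cone programming. arXiv:0912.5467, 2009.

[17] M. Zhang, N. Zhang, and G. Das. Mining a search engine's corpus: efficient yet unbiased sampling and aggregate estimation. In *Proc. SIGMOD*, 2011.

[18] M. Zhang, N. Zhang, and G. Das. Mining a search engine's corpus without a query pool. In *Proc. CIKM*, 2013.

## A Computing an optimal plan

*Proof of Proposition 4.3.* A *state* $s=(i,j)$, with $0\le j\le i\le\ell-1$, records $i$ probes and $j$ hits. Given $d$, each answer sequence with this state has probability
$$P_d(s)=\frac{(d-1)_j\,(\ell-d)_{i-j}}{(\ell-1)_i},$$
where $(a)_j$ is the falling factorial. Put $P_w=\sum_dw(d)P_d$, which is positive on every state.

Given a plan, feed it each sequence with state $s$ and sum three quantities over these sequences:

- $a(s)$ sums the probabilities of stopping exactly at the end of the sequence;
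- $a^+(s)$ sums the probabilities of going beyond it;
- $z(s)$ sums the expectations of $R$ times the indicator of stopping there.

Treating nonexistent states as zero, we have $a,a^+\ge0$, $a(0,0)=0$, $a^+(\ell-1,j)=0$, and
$$a(i,j)+a^+(i,j)=a^+(i-1,j)+a^+(i-1,j-1)\quad(i\ge1),\qquad h+\sum_sP_d(s)z(s)=\frac1d\quad(1\le d\le\ell). \tag{8}$$
Also $a^+(0,0)=1$ and $\langle w,t\rangle=\sum_sP_wa^+$. By Cauchy–Schwarz, $\langle w,r\rangle\ge\sum_sP_wz^2/a$. Here $0/0=0$, and $z^2/0=\infty$ for $z\ne0$.

Conversely, take any solution of these constraints with $a^+(0,0)=1$ and $\sum_sP_wz^2/a$ finite. In state $s$, stop with probability $a/(a+a^+)$ and output $z/a$. By induction on $i$, this plan has the given $a,a^+,z$, and it attains equality above.

Scaling $a$ and $a^+$ by a common factor preserves (8) and the product of the two sums. We may therefore replace $a^+(0,0)=1$ by $\sum_sP_wa^+=1$. Then $\gamma(w)^2$ is the infimum of $\sum_sP_wz^2/a$ under linear constraints. This is a second-order cone program. ∎

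## B The pilot

*Proof of Theorem 5.3.* From the $n_0$ draws with true degrees, form the empirical estimates $\hat S,\hat w,\hat A$. For averages, also form $\hat Z$, and use $\hat S/\hat Z$ in place of $\bar f$ in $g$. If a denominator vanishes, return any design.

Normalized by $|S|$ or $Z$, the contribution of a draw is $O(B)$, and $H^2/S^2=O(B^2)$. Let $\epsilon'$ be a small constant times $\epsilon/(\kappa B^2)$. Apply Hoeffding's inequality with $n_0=O(B^2\epsilon'^{-2}\log(L|\mathcal C|/\delta))$. With probability $1-\delta$, all the normalized first moments are estimated within $\epsilon'$, and the second moment within $B\epsilon'$.

Replacing $S$ and $\bar f$ by their estimates adds errors $O(B\epsilon')$ to $\hat w$ and $O(\kappa B^2\epsilon')$ to $\hat A$. Thus
$$|\hat S/S-1|\le\epsilon,\qquad\|\hat w-w\|_\infty\le\epsilon,\qquad|\hat A-A|\le\epsilon .$$

Put $\tilde w=\hat w+\epsilon\mathbf 1$ and $\tilde A=\hat A+\epsilon$. For each class with $\ell_c\ge2$, use Proposition 4.3 to choose a plan within $\epsilon$ of $\gamma(\tilde w_c)$. Define $\tilde b_c$ by (6) with $\tilde w$ and $\tilde A$. It is positive and finite, because $\tilde w>0$ and $1/d$ is not constant. Set $\beta_c=\tilde b_c/|\hat S|$.

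We have $w\le\tilde w\le w+2\epsilon\mathbf 1$ and $A\le\tilde A\le A+2\epsilon$. Also $\tilde b_c/(1+\epsilon)\le b_c\le\tilde b_c/(1-\epsilon)$. By (5), the product is at most
$$\frac{1+\epsilon}{1-\epsilon}\Big(\sqrt{\tilde A}+F(\tilde w)+\epsilon|\mathcal C|\Big)^2 .$$
Monotonicity of $F$ gives the first claim.

Finally, $\|w\|_1\le2B$ and $A\le4\kappa B^2$. By Lemma 4.2, $F$ is uniformly continuous on bounded sets. This gives the second claim. ∎

## C The simulator

*Proof of Lemma 7.3.* The simulator answers repeated queries from memory, and returns nothing in clusters known to be empty.

To create a *new document* at a query $q$, it takes an unused urn and a uniformly random unused tag. The document's predicted set consists of $q$ and $\ell-1$ independent uniform queries of the same cluster. The simulator aborts if two of these coincide, or if one of the $\ell-1$ has already been submitted or listed. Unless it aborts, every unsubmitted query is listed by at most one document.

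A new query $q$ is answered as follows.

1. If its cluster has not been visited, read a coin. Return $k$ new documents if the coin is 1, and nothing otherwise.
2. If its cluster is live and no document lists $q$, return $k$ new documents.
3. If a document $x$ lists $q$, read the next answer in the urn of $x$. On a hit, return $x$ and $k-1$ new documents. On a miss, return $k$ new documents.

Each query uses at most one read.

To compare this with the random engine, expose the engine lazily. When $q$ is first submitted, expose the status of its cluster and the occupants of its unexposed slots. For each document met in this way, expose its tag and the destinations of all its stubs. There are $O(n^3kL)$ exposures, a number independent of $M$. Conditionally on the past, each of the following holds up to $O(1/M)$ in total variation.

- A new cluster is live with probability $p_\theta$.
- An unexposed slot holds a new document whose type has law $e_\theta$. Indeed, rounding leaves only $O(L^3)$ slots of a cluster empty, and only $O(1)$ stubs have been exposed.
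- Every other stub of that document goes to a uniform query of the cluster, and this query has not been submitted or listed before.

Tags have exactly the simulated law. Coupling the exposures one at a time therefore fails with probability $O(1/M)$.

In the coupled process, given $\ell$, the predicted set of a new document is independent of $d$. Given that set and $d$, its other valid queries form a uniform $(d-1)$-subset of the $\ell-1$ candidates. By exchangeability, submitting the candidates in any adaptive order gives the same law as reading the urn in order. Hence the two transcripts differ by $O(1/M)$ in total variation, uniformly in $\theta$. ∎
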